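# A Short Convergence Proof for Tensor Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Chen, Kolar and Tsay that Alternating Least Squares for tensor Canonical Correlation Analysis converges to a stationary point, at a rate determined by the Łojasiewicz exponent. The proof rests on one observation: as a function of a single factor, the sample correlation is a constant times a cosine. Only the Łojasiewicz gradient inequality is quoted, and the sample covariance matrices need not be invertible. We also recover the descent conditions for the Lagrangian of the original analysis. One of them needs a small correction, which does not affect the iterates, and an example shows that a correction is unavoidable.

## 1 Introduction

Canonical Correlation Analysis (CCA) [7] looks for the most correlated linear summaries of two sets of variables. For matrix-valued data, two-dimensional CCA [9] restricts the coefficients to rank one. Chen, Kolar and Tsay [4] extend this to tensors of any order (TCCA) and compute the coefficients by Alternating Least Squares (ALS). Their main result, Theorem 4.2 of [4], states that the iteration satisfies three descent conditions and therefore converges to a stationary point, with a rate given by the Łojasiewicz exponent.

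Their proof follows a Lagrangian in the factors, two scale variables and two multipliers. It needs separate descent estimates for multipliers, scales and factors, the last through a projected gradient argument. It then invokes an abstract convergence theorem.

In this paper, we follow the correlation itself. One formula describes each update and gives all three conditions. The scales and multipliers never feed back into the factors, so they play no part in the convergence argument. Their behavior is read off afterwards by the chain rule.

### 1.1 Main Contributions

- Convergence and its rate are derived from one elementary lemma. The passage from the Łojasiewicz inequality to convergence is proved as well.
- Positive definiteness of the sample covariances is relaxed to positivity on rank-one tensors.
- The three conditions are also verified for the process with scales and multipliers. As defined in [4], one multiplier lags the factors by one update. We prove the primary descent condition when this multiplier is brought up to date, and also for the unchanged process when one square is added to the potential. With neither adjustment, that condition can fail.

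## 2 Related works

The only proof of the theorem that we know is the one in [4]. Our references are to the version entitled *Tensor Canonical Correlation Analysis*; the revised version relies on the same three conditions. Other tensor extensions of CCA are analyzed in [12] and [6]. The latter obtains convergence of the whole sequence when there are finitely many fixed points.

The closest argument is Uschmajew's proof [14] for rank-one tensor approximation, which is related to the block descent theory of [15]. It treats convex functions of a multilinear map, whereas the correlation is a quotient. We borrow its outline and its gradient bound [14, Proposition 10]. Rates for the higher-order power method are studied in [8]. The view of an ALS step as an orthogonal projection is developed in [5]. Under Euclidean norm constraints, identities expressing the gain of a power-type step through its squared length are known; see [16] and [11, Section 5.1]. Our lemma applies that idea to the sample scores and carries it back to the factors.

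The summation argument and the rate $k^{-\theta/(1-2\theta)}$ are standard [1, 2, 13], as is the covering of the cluster set [2, 3]. We include them to keep the proof self-contained.

## 3 Preliminaries

### 3.1 Multilinear Algebra and Notation

Vectors are written as capitals, matrices in bold, and tensors in calligraphic letters. We write $\circ$ for the outer product, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|$ for the associated norm, and $\mathbf A^\dagger$ for the pseudoinverse. The relation $a_k\lesssim b_k$ means $a_k\le cb_k$ for some constant $c$ and all large $k$, and $a_k\asymp b_k$ means that this holds in both directions. We use freely that a $C^1$ map on an open set is Lipschitz on every compact subset.

### 3.2 The Łojasiewicz Inequality

**Lemma 3.1** (Łojasiewicz [10]). *If $f$ is real analytic near $Z_*\in\mathbb R^p$, then for some $c>0$ and $\theta\in(0,1/2]$,*

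$$|f(Z)-f(Z_*)|^{1-\theta}\le c\|\nabla f(Z)\|\quad\text{for all } Z \text{ near } Z_*. \tag{L}$$

Any such $\theta$ is called an exponent of $f$ at $Z_*$. The three conditions of [4] concern a function $f$ and a sequence $(Z_k)$, for large $k$.

- **(A1) Primary descent:** $\|\nabla f(Z_k)\|\,\|Z_{k+1}-Z_k\|\lesssim f(Z_k)-f(Z_{k+1})$.
- **(A2) Stationary condition:** $\nabla f(Z_k)=0$ implies $Z_{k+1}=Z_k$.
- **(A3) Small step-size safeguard:** $\|\nabla f(Z_k)\|\lesssim\|Z_{k+1}-Z_k\|$.

## 4 Tensor Canonical Correlation Analysis

Let $\mathcal X_t,\mathcal Y_t\in\mathbb R^{d_1\times\cdots\times d_m}$, $t=1,\dots,n$, be the data. Collect the $2m$ factors of $\mathcal U=U_1\circ\cdots\circ U_m$ and $\mathcal V=V_1\circ\cdots\circ V_m$ in $W=(U_1,V_1,\dots,U_m,V_m)$. The score vectors and the sample correlation are

$$X=\frac1{\sqrt n}\big(\langle\mathcal U,\mathcal X_t\rangle\big)_{t=1}^n,\qquad Y=\frac1{\sqrt n}\big(\langle\mathcal V,\mathcal Y_t\rangle\big)_{t=1}^n,\qquad \rho(W)=\frac{X^\top Y}{\|X\|\|Y\|}.$$

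TCCA maximizes $\rho$, which is analytic on the open set $\Omega=\{W: X\ne0,\ Y\neq0\}$. Let $S$ be the compact set of those $W$ whose factors are all unit vectors.

### 4.1 Alternating Least Squares

By multilinearity, $X=\mathbf X_jU_j$ and $Y=\mathbf Y_jV_j$, where the matrices $\mathbf X_j,\mathbf Y_j$ depend only on the factors of the other modes. One sweep of ALS [4, Algorithm 4] performs

$$U_j\leftarrow\frac{\mathbf X_j^\dagger Y}{\|\mathbf X_j^\dagger Y\|},\qquad\text{then}\qquad V_j\leftarrow\frac{\mathbf Y_j^\dagger X}{\|\mathbf Y_j^\dagger X\|},\qquad j=1,\dots,m, \tag{1}$$

always with the latest factors. Let $W_k=(U_{k1},V_{k1},\dots,U_{km},V_{km})$ be the result of $k$ sweeps. Positive rescaling of the initial factors changes no later iterate, so we take $W_0\in S$.

The potential used in [4] is the polynomial

$$\tilde{\mathcal L}(W,\alpha,\beta,\lambda,\mu)=\tfrac12\|\alpha X-\beta Y\|^2+\lambda\big(1-\alpha^2\|X\|^2\big)+\mu\big(1-\beta^2\|Y\|^2\big).$$

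The process (9) of [4], with the factor $1/n$ included as in this potential, is (1) together with a record of four scalars:

- after each update of a $U_j$, it sets $\alpha=1/\|X\|$ and $\lambda=(1-\rho)/2$;
- after each update of a $V_j$, it sets $\beta=1/\|Y\|$ and $\mu=(1-\rho)/2$.

Let $Z_k=(W_k,\alpha_k,\beta_k,\lambda_k,\mu_k)$ be its state after $k\ge1$ sweeps, and define on $\Omega$ the analytic map

$$\Phi(W)=\Big(W,\ \frac1{\|X\|},\ \frac1{\|Y\|},\ \frac{1-\rho}2,\ \frac{1-\rho}2\Big).$$

Then $Z_k$ agrees with $\Phi(W_k)$ except in the coordinate $\lambda_k$, which was recorded before the last update of the sweep.

### 4.2 Convergence Analysis

**Assumption 1.** *Neither $X$ nor $Y$ vanishes anywhere on $S$, and $\rho(W_0)>0$.*

By compactness, there are then constants with $0<\sigma_l\le\|X\|^2,\|Y\|^2\le\sigma_u$ on $S$.

The assumption in [4] is that $\rho(W_0)>0$ and that $\frac1n\sum_t\operatorname{vec}(\mathcal X_t)\operatorname{vec}(\mathcal X_t)^\top$ and its analogue for $\mathcal Y_t$ are positive definite. This implies ours, since $\|X\|^2$ and $\|Y\|^2$ are the corresponding quadratic forms at $\mathcal U$ and $\mathcal V$. The converse fails, for instance when the samples span the $2\times2$ matrices of trace zero.

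**Theorem 4.1.** *Under Assumption 1, ALS is well defined and the following hold.*

1. *The sequence $(W_k)$ satisfies (A1)–(A3) for $f=-\rho$ and converges to a point $W_*$ with $\nabla\rho(W_*)=0$. For every exponent $\theta$ of $\rho$ at $W_*$,*
$$\|W_k-W_*\|\lesssim\begin{cases}e^{-ck}\ \text{ for some } c>0,&\theta=1/2,\\ k^{-\theta/(1-2\theta)},&0<\theta<1/2.\end{cases}\tag{2}$$
2. *The sequence $(Z_k)$ converges at the rate (2) to the stationary point $Z_*=\Phi(W_*)$ of $\tilde{\mathcal L}$. Every exponent of $\tilde{\mathcal L}$ at $Z_*$ may be used as $\theta$.*
3. *Conditions (A1)–(A3) hold for $(\Phi(W_k))$ with $f=\tilde{\mathcal L}$, and for $(Z_k)$ with $f=\tilde{\mathcal L}+(\lambda-\mu)^2$. Conditions (A2) and (A3) also hold for $(Z_k)$ with $f=\tilde{\mathcal L}$.*

The bound (2) implies the bound $k^{-\theta}$ stated in [4]. The one combination missing from statement 3 is disproved in Section 5.

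*Proof of statement 1.* We begin with a single update.

**Lemma 4.2.** *Let $W\in S$ and $\rho(W)>0$. The update of any one factor is well defined, and its result $W'$ satisfies*

$$\rho(W')-\rho(W)\ge\frac{\sigma_l}{2\sigma_u}\,\rho(W)\,\|W'-W\|^2. \tag{3}$$

*The gradient of $\rho$ in that factor vanishes at $W'$. If it vanishes at $W$, then $W'=W$.*

*Proof.* By symmetry, let the factor be $U=U_j$, and put $\mathbf A=\mathbf X_j$. By homogeneity, $\|\mathbf AH\|^2\ge\sigma_l\|H\|^2$ for all $H$.

The vector $\mathbf A\mathbf A^\dagger Y$ is the orthogonal projection of $Y$ onto the range of $\mathbf A$. It is nonzero because $(\mathbf AU)^\top Y>0$. So the new factor $U'$ is defined, and $\mathbf AU'$ is a positive multiple of this projection. In particular $\rho'=\rho(W')>0$, and the projection has length $\rho'\|Y\|$. Replacing $Y$ by its projection does not change $(\mathbf AH)^\top Y$. Hence, as a function of this factor, the correlation is

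$$H\longmapsto\rho'\cos\angle(\mathbf AH,\mathbf AU'). \tag{4}$$

Put $\alpha=1/\|\mathbf AU\|$ and $\alpha'=1/\|\mathbf AU'\|$, so that $P=\alpha\mathbf AU$ and $P'=\alpha'\mathbf AU'$ are unit vectors. Taking $H=U$ in (4) gives $\rho(W)=\rho'P^\top P'$, so

$$\rho'-\rho(W)=\frac{\rho'}2\|P'-P\|^2\ge\frac{\rho'\sigma_l}2\|\alpha'U'-\alpha U\|^2=\frac{\rho'\sigma_l}2\Big[(\alpha'-\alpha)^2+\alpha\alpha'\|U'-U\|^2\Big].$$

The last equality uses $\|U\|=\|U'\|=1$. This proves (3), since $\rho'\ge\rho(W)$ and $\alpha\alpha'\ge1/\sigma_u$.

The function (4) is maximal at $U'$, so its gradient vanishes there. Its derivative at $U$ in the direction $\alpha'U'$ is $\alpha\rho'\big(1-(P^\top P')^2\big)$. If this is zero, then $P^\top P'=1$, because $P^\top P'>0$. Then $\rho'=\rho(W)$, and (3) gives $W'=W$. □

By induction, all updates are defined and $\rho$ never decreases. Write

$$s_k=\|W_{k+1}-W_k\|,\qquad\Delta_k=\rho(W_{k+1})-\rho(W_k).$$

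(Stationary condition) If $\nabla\rho(W_k)=0$, the lemma shows that each update of the next sweep leaves $W_k$ fixed.

(Small step-size safeguard) The gradient in each factor vanishes just after that factor is updated in sweep $k+1$. This happens at a point of $S$ within distance $s_k$ of $W_k$. Since $\nabla\rho$ is Lipschitz on $S$,

$$\|\nabla\rho(W_k)\|\lesssim s_k. \tag{5}$$

(Primary descent) Each factor moves once in a sweep, and $\rho\ge\rho(W_0)>0$ throughout. Summing (3) over the sweep gives

$$s_k^2\lesssim\Delta_k. \tag{6}$$

Together with (5), this is (A1).

(Convergence) Let $\rho_*=\lim\rho(W_k)$ and $r_k=\rho_*-\rho(W_k)\in[0,1]$. If some $r_k=0$, the sequence is constant from then on by (3), and its limit is stationary by (5). So assume that all $r_k>0$.

The cluster points of $(W_k)$ form a compact set on which $\rho=\rho_*$. Cover it by finitely many open neighborhoods of cluster points on which (L) holds. Their union contains $W_k$ for all large $k$. With $\theta$ the smallest of their exponents, (5) gives

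$$r_k^{1-\theta}\lesssim s_k. \tag{7}$$

By (6), (7) and the concavity of $r\mapsto r^\theta$,

$$s_k\lesssim r_k^{\theta-1}(r_k-r_{k+1})\le\frac{r_k^\theta-r_{k+1}^\theta}{\theta}.$$

The right side telescopes. Hence $W_k$ converges to some $W_*$, with $\|W_k-W_*\|\lesssim r_k^\theta$, and $\nabla\rho(W_*)=0$ by (5).

(Rate) Now that $W_k\to W_*$, the bound (7) holds for every exponent $\theta$ at $W_*$, and so does $\|W_k-W_*\|\lesssim r_k^\theta$. By (6) and (7), there is $\eta\in(0,1)$ with $r_k-r_{k+1}\ge\eta r_k^{2-2\theta}$ for large $k$. If $\theta=1/2$, then $r_k$ decays geometrically. If $\theta<1/2$, the convexity of $r\mapsto r^{2\theta-1}$ gives

$$r_{k+1}^{2\theta-1}-r_k^{2\theta-1}\ge(1-2\theta)\,r_k^{2\theta-2}(r_k-r_{k+1})\ge(1-2\theta)\eta,$$

so $r_k\lesssim k^{-1/(1-2\theta)}$. In both cases (2) follows. □

### 4.3 Scales and Multipliers

It remains to express the result in the variables of [4].

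*Proof of statements 2 and 3.* Let $f$ be either $\tilde{\mathcal L}$ or $\tilde{\mathcal L}+(\lambda-\mu)^2$. Wherever $\alpha=1/\|X\|$ and $\beta=1/\|Y\|$,

$$\tilde{\mathcal L}=1-\rho,\qquad\partial_\lambda\tilde{\mathcal L}=\partial_\mu\tilde{\mathcal L}=0,\qquad\partial_\alpha\tilde{\mathcal L}=\frac{1-2\lambda-\rho}{\alpha},\qquad\partial_\beta\tilde{\mathcal L}=\frac{1-2\mu-\rho}{\beta}. \tag{8}$$

So the four scalar partial derivatives of $f$ vanish at $\Phi(W)$. By the chain rule, for all $W\in\Omega$,

$$f(\Phi(W))=1-\rho(W),\qquad\nabla f(\Phi(W))=(-\nabla\rho(W),0,0,0,0). \tag{9}$$

Thus $Z_*$ is stationary, and (L) for $f$ at $Z_*$, evaluated at $\Phi(W)$, is (L) for $\rho$ at $W_*$. Each scalar recorded during sweep $k$ is a coordinate of $\Phi$ at a point made of factors of $W_{k-1}$ and $W_k$. Since $\Phi$ is Lipschitz on $S$, these scalars converge at the rate (2). This proves statement 2.

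As $\|\Phi(W_{k+1})-\Phi(W_k)\|\asymp s_k$, identity (9) also transfers (A1)–(A3) from $(W_k)$ to $(\Phi(W_k))$.

Finally, $Z_k$ differs from $\Phi(W_k)$ by $\delta_k=\lambda_k-\mu_k$ in the coordinate $\lambda$. Monotonicity of $\rho$ gives $\lambda_k\ge\mu_k\ge\lambda_{k+1}\ge\mu_{k+1}=\mu_k-\Delta_k/2$. Hence $\delta_k\le\lambda_k-\lambda_{k+1}\le\delta_k+\Delta_k/2$. Using $\Delta_k\lesssim s_k$ and (8), we obtain

$$\|Z_{k+1}-Z_k\|\asymp s_k+\delta_k,\qquad0\le\delta_{k+1}\le\Delta_k/2,\qquad\partial_\alpha f(Z_k)=-2\delta_k/\alpha_k. \tag{10}$$

(Stationary condition) If $\nabla f(Z_k)=0$, then $\delta_k=0$ by (10), and so $\nabla\rho(W_k)=0$ by (9). Thus $W_{k+1}=W_k$ and $\delta_{k+1}=0$, which gives $Z_{k+1}=Z_k$.

(Small step-size safeguard) Since $\nabla f$ is Lipschitz on bounded sets, (9), (5) and (10) give $\|\nabla f(Z_k)\|\lesssim s_k+\delta_k\lesssim\|Z_{k+1}-Z_k\|$.

(Primary descent) For $f=\tilde{\mathcal L}+(\lambda-\mu)^2$, we use (8), (10), (6) and $\Delta_k\le1$ to get

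$$f(Z_k)-f(Z_{k+1})=\Delta_k-\delta_{k+1}^2+\delta_k^2\ge\tfrac34\Delta_k+\delta_k^2\gtrsim\|Z_{k+1}-Z_k\|^2.$$

Together with (A3), this is (A1). □

## 5 An Example

This section is not needed for the proof of Theorem 4.1. It explains the form of statement 3. Display (10) of [4] identifies the gain of a $U$-update with the change in $1-2\lambda$. However, that change also contains the gain of the preceding $V$-update, which can be much larger than all later gains.

**Proposition 5.1.** *There are data and a starting point satisfying the assumption of [4] for which $(Z_k)$ violates (A1) with $f=\tilde{\mathcal L}$.*

*Proof.* By (8) and (10), condition (A1) would imply $\delta_k^2\lesssim\Delta_k$. We construct a run with $\delta_k>0$ for large $k$ and $\Delta_k=o(\delta_k^2)$.

Let $\mathcal U=(u_{ij})$ and $\mathcal V=(v_{ij})$ be $2\times3$ matrices, and choose data with

$$\|X\|^2=\|\mathcal U\|^2+u_{23}^2,\qquad\|Y\|^2=\|\mathcal V\|^2-v_{23}^2+(v_{23}-v_{21})^2,\qquad X^\top Y=\varepsilon(u_{11}v_{11}+u_{12}v_{22}).$$

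The first two forms are positive definite. For small $\varepsilon>0$ the joint $12\times12$ matrix is therefore positive definite, and so it is the covariance matrix of some centered sample.

Consider factors of the form

$$U_1=(1,0),\qquad V_1\propto(1,w),\qquad U_2\propto(1,x,0),\qquad V_2\propto(1,y,z),$$

with positive normalizing constants. Their correlation is

$$\rho=\frac{\varepsilon(1+wxy)}{\sqrt{(1+x^2)\big[(1+w^2)(1+y^2)+z^2+w^2(1-z)^2\big]}}. \tag{11}$$

Start from $w_0=x_0=y_0=z_0=1/2$. The normal equations for (1) show that a sweep preserves this form, with

$$w_{k+1}=x_ky_k\,\frac{1+y_k^2+z_k^2}{1+y_k^2+(1-z_k)^2},\qquad x_{k+1}=w_{k+1}y_k,$$

$$y_{k+1}=w_{k+1}x_{k+1}\Big(1+\frac{w_{k+1}^2}{(1+w_{k+1}^2)^2}\Big),\qquad z_{k+1}=\frac{w_{k+1}^2}{1+w_{k+1}^2}.$$

If the four parameters lie in $(0,t]$ with $t\le1/2$, then $0<x_{k+1},y_{k+1},z_{k+1}\le w_{k+1}\le t^2$. So they stay positive and tend to zero. From $w_{k+1}\asymp x_ky_k$ and $y_k\asymp w_kx_k$ we get $y_k^2\asymp w_kw_{k+1}$, and therefore

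$$w_{k+1}\asymp w_kx_k^2=w_k^3y_{k-1}^2\asymp w_k^4w_{k-1}=o(w_k^4).$$

By (11), $\rho(W_k)=\varepsilon+O(w_k^2)$, so $\Delta_k=O(w_k^2)=o(w_{k-1}^8)$.

On the other hand, the third coordinate of $V_{k2}$ is of order $z_k\asymp w_k^2$. The last update of sweep $k$ thus changes this coordinate by an amount of order $w_{k-1}^2$. The gain of that update is $2\delta_k$, so (3) gives $\delta_k\gtrsim w_{k-1}^4$. Hence $\Delta_k=o(\delta_k^2)$. □

## 6 Conclusion

In this paper, we derived the convergence of ALS for TCCA from the cosine formula (4), compactness and the Łojasiewicz inequality. The convergence, stationarity and rate asserted in [4] hold for the unchanged process under a weaker assumption. The three descent conditions hold for the correlation, and they pass to the Lagrangian once the lag of one multiplier is taken into account.
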